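# Mediated Uncoupled Learning without Correct Models: A Sharp Oracle Inequality for Any Number of Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

One can learn to predict $Y$ from $X$ without any $(X,Y)$-pair if one dataset links $X$ to a mediating variable $U$ and another links $U$ to $Y$. The excess error bound of Yamane et al. (2021) for this task requires correct models for both regressions, conditional mean independence, and a common distribution of $U$. We replace these requirements by explicit error terms and allow a chain of any number of mediators. Passing pseudo-labels along the chain can amplify errors exponentially, so we pass the candidate predictors toward the labels instead. For arbitrary bounded classes, the squared approximation errors and the squared violations of conditional mean independence then add up with coefficient one. The remainder has a fast rate, and no constant depends on the length of the chain. The same estimator is doubly robust. Lower bounds show that the coefficient one is optimal and that the complexity terms are needed.

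## 1 Introduction

Regression is normally learned from examples in which an input and its output are recorded together. Sometimes they are only recorded separately, each with a third variable. An image may come with a caption, while sentiment labels exist only for text. If the captions and the labeled texts are in different languages, a parallel corpus adds one more link.

Yamane et al. (2021) introduced this problem, with one mediator $U$, as *mediated uncoupled learning*. Their method, 2Step-RR, fits a teacher $h\in\mathcal H$ to $n_2$ samples of $(U,Y)$. It then fits a student $f\in\mathcal F$ to the teacher's outputs on $n_1$ samples of $(X,U)$. Their main theorem bounds the excess mean squared error by

$$O_p\big(\mathfrak R_{n_1}(\mathcal F)+\mathfrak R_{n_1}(\mathcal H)+\mathfrak R_{n_2}(\mathcal H)+n_1^{-1/2}+n_2^{-1/2}\big),\tag{1}$$

where $\mathfrak R$ is the Rademacher complexity. It assumes that both classes are correct, that $\mathbb E[Y\mid X,U]=\mathbb E[Y\mid U]$, and that both datasets come from the same joint law.

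In this paper, we determine the price of violating these assumptions, for any number $K$ of mediators. Let $a$ be the approximation error of the student class and $b_k$ that of the $k$-th teacher class. Let $c_k$ measure the violation of conditional mean independence at the $k$-th mediator. We construct an estimator whose root excess error is at most

$$\Big(a^2+\sum_{k=1}^K(b_k^2+c_k^2)\Big)^{1/2}+C\varepsilon ,$$

with $C$ universal. The remainder $\varepsilon^2$ contains the supervised rate of the student class once, one squared entropy integral for each teacher class, and the squared Hellinger mismatch of each dataset.

Repeated regression does not satisfy this bound, even for $K=1$. Our method never fits a teacher to the labels. It converts each candidate student into a function of the last mediator, and uses the teacher classes only to test the conversion.

## 2 Problem Setup

Let $X=U_0,U_1,\dots,U_K,U_{K+1}=Y$ have an arbitrary joint law $P$, with $K\ge1$ and $|Y|\le1$. No Markov property is assumed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and identify a function of $U_k$ with the random variable it defines. The target is $f^\dagger=\mathbb E[Y\mid X]$, and the excess error of $f$ is $\|f-f^\dagger\|^2$.

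We have independent datasets $S_1,\dots,S_{K+1}$. The set $S_k$ consists of $n_k\ge4$ i.i.d. pairs from a law $P_k'$, which may differ from the law $P_k$ of $(U_{k-1},U_k)$. Put $n=\min_kn_k$. The learner knows a number $\eta$ such that

$$\sum_{k=1}^{K+1}\eta_k^2\le\eta^2,\qquad \eta_k^2=\int\Big(\sqrt{dP_k}-\sqrt{dP'_k}\Big)^2 .$$

The sampling scheme of Yamane et al. is $K=1$, $\eta=0$.

The learner has a class $\mathcal F$ of functions of $X$ and classes $\mathcal H_k$ of functions of $U_k$, all with values in $[-1,1]$. They need not be convex. We take them countable to avoid questions of measurability. Define

$$a=\inf_{f\in\mathcal F}\|f-f^\dagger\|,\qquad b_k=\inf_{h\in\mathcal H_k}\|h-\mathbb E[Y\mid U_k]\|,\qquad c_k=\|\mathbb E[Y\mid U_{k-1},U_k]-\mathbb E[Y\mid U_k]\|.$$

For a bounded random variable $Z$, let

$$\Gamma(Z)^2=\sum_{k=1}^K\inf_{h\in\mathcal H_k}\|\mathbb E[Z\mid U_{k-1},U_k]-h\|^2 .$$

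Put $\rho=\Gamma(Y)$ and $\iota=\sup_{f\in\mathcal F}\Gamma(f(X))$. By Pythagoras' theorem, $\rho^2=\sum_k(b_k^2+c_k^2)$. The number $\iota$ measures how well the teachers can imitate the students.

For a class $\mathcal A$, let $N_m(\mathcal A,\gamma)$ be the least $N$ such that, for any $m$ points, some $N$ members of $\mathcal A$ cover $\mathcal A$ within $\gamma$ in the maximum norm on those points. With $L_m=1+\log N_m$, define

$$\mathfrak r_m(\mathcal A)^2=\min_{0\le J\le m}\Big\{4^{-J}+\frac{L_m(\mathcal A,2^{-J})}{m}\Big\},\qquad \mathfrak D_m(\mathcal A)=\min_{0\le J\le m}\Big\{2^{-J}+\sum_{j=0}^J2^{-j}\sqrt{\frac{L_m(\mathcal A,2^{-j})}{m}}\Big\}.$$

The first is the usual entropy rate of regression, and the second is Dudley's entropy integral. Note that $m^{-1/2}\le\mathfrak D_m\le3\mathfrak r_m$. For $\delta\in(0,1)$, our remainder is

$$\varepsilon^2=\mathfrak r_n(\mathcal F)^2+\sum_{k=1}^K\mathfrak D_{n_k}(\mathcal H_k)^2+\eta^2+\frac{\log(2/\delta)}{n}.\tag{2}$$

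Throughout, $C$ denotes a universal constant whose value may change.

Several later papers treat one mediator. Yamane et al. (2023) extended the framework to Bregman losses. In a related sampling model, Xia and Wainwright (2024) bounded the student's error by a multiple of its critical radius plus three times the error of the pseudo-labels. Mehta and Harchaoui (2025) obtained kernel rates with a term for conditional dependence, up to constant factors. For finite $\mathcal F$, Lan and Syrgkanis (2024) obtained coefficient one on $a^2$, with a constant multiple of the squared pseudo-label bias. With a second nuisance model, their bias is a product of two errors, as is usual in doubly robust estimation.

When the variables form a Markov chain, the problem resembles on-policy evaluation from one-step transitions. There, $\sum_kb_k^2$ corresponds to the approximation factor of Tsitsiklis and Van Roy (1997) for linear classes, which Mou et al. (2020) proved optimal. Convex classes and selection from finite lists are studied by van der Laan and Kallus (2025) and van der Laan et al. (2026). The method closest to ours is that of Li and Jiang (2026), who propagate weights forward by moment matching to estimate a scalar policy value; see also Hirshberg and Wager (2021).

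## 3 Naive Approach Based on Repeated Regression

The obvious extension of 2Step-RR regresses $Y$ on $U_K$ over $\mathcal H_K$, regresses the result on $U_{K-1}$, and continues down to $X$. Two examples with constant functions show how it fails.

First, let $K=1$, $Y=0$, $\mathcal H_1=\{b\}$ and $\mathcal F=\{-a,t\}$, with $t$ slightly below $a+2b$. The student chooses $t$. Its root excess error is nearly $a+2b$, whereas we aim for $(a^2+b^2)^{1/2}$.

Second, let $Y$ be a fair sign independent of the other variables, and let all $n_k=n$. Take $\mathcal H_k=\{0,t_k\}$ and $\mathcal F=\{0,t_0\}$, where $t_k=(3/2)^{K-k}n^{-1/2}\le1$. Here $a=\rho=0$. By the Paley–Zygmund inequality and symmetry, the mean label exceeds $t_K/2$ with probability at least $3/32$. On that event every regression chooses its nonzero function, and the excess error is $(9/4)^K/n$. Our bound for this example is of order $K/n$.

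## 4 Proposed Method

Let $W_0$ be the difference of two students. To compare them, we need $\langle W_0,Y\rangle$. Suppose we find functions $W_k(U_k)$ such that each increment $W_{k-1}-W_k$ is orthogonal to both $W_k$ and $\mathcal H_k$. The first property gives $\sum_k\|W_{k-1}-W_k\|^2\le\|W_0\|^2$. The second, with the Cauchy–Schwarz inequality, then gives

$$|\langle W_0-W_K,Y\rangle|\le\rho\|W_0\|.$$

The quantity $\langle W_K,Y\rangle$ can be estimated from $S_{K+1}$.

These two properties are called self-orthogonality and multiaccuracy, and Kearns et al. (2025) use the same telescoping along a path of learners. We enforce them by defensive forecasting (Vovk et al., 2005) against an online learner, as in Farina and Perdomo (2026) and Noarov and Roth (2026).

Two further choices produce our bound. We relay all students jointly, so that the conversion is linear in $W_0$; this gives the coefficient one. We also carry the weights of the tests from one link to the next, so that the student class is paid for only once.

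### 4.1 Finite Approximations of the Classes

Let $m_k=\lfloor n_k/4\rfloor$ and $m=\lfloor n/4\rfloor$, so that $n_k\le7m_k$. From $S_k$, take disjoint *pilot* and *main* blocks of size $m_k$, both numbered $k$. From the rest of $S_1$, take a pilot and a main block of size $m$, numbered $0$. Write $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ for the empirical inner product and norm on main block $0$.

As in Rakhlin et al. (2017), we work with empirical covers. All covers below are smallest covers by members of the class, in the maximum norm on the pilot block.

Let $\mathcal F_0$ be a $2^{-J}$-cover of $\mathcal F$ on pilot block $0$, where $J$ attains $\mathfrak r_n(\mathcal F)$. Put $M=|\mathcal F_0|$.

For $1\le k\le K$, let $J_k$ attain $\mathfrak D_{n_k}(\mathcal H_k)$. For $0\le j\le J_k$, let $\mathcal C_{k,j}$ be a $2^{-j}$-cover of $\mathcal H_k$ on pilot block $k$. Put $B_0=1$ and $B_j=9\cdot2^{-j}$ for $j\ge1$. With $\operatorname{clip}_B$ denoting truncation to $[-B,B]$, define

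$$\Phi_{k,0}=\mathcal C_{k,0},\qquad \Phi_{k,j}=\{\operatorname{clip}_{B_j}(h-h'):h\in\mathcal C_{k,j},\ h'\in\mathcal C_{k,j-1}\},\qquad \Phi_k=\Phi_{k,0}+\dots+\Phi_{k,J_k}.$$

We run exponential weights at each scale, following Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Let $l_j=1+\log|\Phi_{k,j}|$ and $\tau_k=\sum_jB_j\sqrt{l_j}$. Given $\nu>0$ and past pairs $(u_s,e_s)$ with $e_s$ real, the *teacher rule* outputs

$$v_t=\sum_j\sum_{\varphi\in\Phi_{k,j}}\pi_{j,t}(\varphi)\,\varphi,\qquad \pi_{j,t}(\varphi)\propto\exp\Big(\frac{2\nu\sqrt{l_j}}{\tau_kB_j}\sum_{s<t}e_s\varphi(u_s)\Big).$$

**Lemma 1.** *For every sequence $(u_t,e_t)$ and every $\phi\in\Phi_k$, we have $|v_t|,|\phi|\le10$ and*

$$\sum_te_t\big(\phi(u_t)-v_t(u_t)\big)\le\nu\sum_te_t^2+\frac{Cm_k\,\mathfrak D_{n_k}(\mathcal H_k)^2}{\nu}.$$

Appendix A gives the proof.

### 4.2 Relayed Regression

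For $\alpha,w\in\mathbb R^{\mathcal F_0}$, write $w^\alpha=\sum_f\alpha_fw_f$ and $f_\alpha=\sum_f\alpha_ff$. Let $\mathbf 1_f$ be the coordinate vectors, and put

$$\mathcal G=\{\mathbf 1_f-\mathbf 1_{f'}:f,f'\in\mathcal F_0\},\qquad r_g=\|f_g\|_*+\varepsilon,\qquad \nu_g=\frac{\varepsilon}{100\,r_g}.$$

A *test* is a triple $i=(g,\nu,\sigma)$ with $g\in\mathcal G$, $\nu\in\{\nu_g,1/100\}$ and $\sigma\in\{-1,0,1\}$. Each test has a weight $q_i$. If $\sigma=\pm1$, put $\psi_i(u,w)=\sigma w^g$. If $\sigma=0$, the test runs its own teacher rule with parameter $\nu$, and $\psi_i(u,w)=v_i(u)$, where $v_i$ is the rule's current output.

The last step takes a linear form $\widehat\Lambda$ on $\mathbb R^{\mathcal F_0}$ and a number $\beta>0$. It finds a probability vector $p$ such that

$$\widehat\Lambda(\mathbf 1_f-p)-\langle f_p,f-f_p\rangle_*\le6\beta\Big(\|f-f_p\|_*-\sum_{f'}p_{f'}\|f'-f_p\|_*\Big)\quad\text{for all }f\in\mathcal F_0.\tag{3}$$

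A solution always exists (Appendix C). The right side discourages spread-out mixtures, as the penalty in Q-aggregation does (Lecué and Rigollet, 2014). Ties are broken lexicographically.

**Algorithm 1: Relayed Regression.**

1. Set $W_0(x)=(f(x))_{f\in\mathcal F_0}$ and $q_i=1$ for all tests.
2. For $k=1,\dots,K$, restart the teacher rules with the sets $\Phi_{k,j}$, keeping the weights $q_i$. For $t=1,\dots,m_k$:
   - For every $u$, let $w_{k,t}(u)$ maximize over $w\in[-1,1]^{\mathcal F_0}$ the function
   $$\sum_{i:\,\sigma=0}q_i\,\nu\,v_i(u)\,w^g+\frac12\sum_{i:\,\sigma\neq0}q_i\,\nu\,\sigma\,(w^g)^2.$$
   - Read the $t$-th pair $(u',u)$ of main block $k$. Put $w=w_{k,t}(u)$ and $e=W_{k-1}(u')-w$.
   - Multiply each $q_i$ by $1+\frac{m\nu}{200m_k}\psi_i(u,w)e^g$. If $\sigma=0$, give $(u,e^g)$ to the teacher rule of test $i$.

   After these steps, set $W_k=m_k^{-1}\sum_tw_{k,t}$.
3. Let $\widehat\Lambda(\alpha)$ be the average of $W_K^\alpha(U_K)Y$ over main block $K+1$.
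4. Return $\widehat f=f_p$, where $p$ solves (3) with $\beta=C_0\varepsilon$ and $C_0$ is a sufficiently large universal constant.

## 5 Theoretical Analysis

### 5.1 Excess Error Bound

**Theorem 1.** *In the setup of Section 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|\widehat f-f^\dagger\|^2\le(a+C\varepsilon)^2+\min\big\{(\rho+C\varepsilon)^2,\ C(\rho+\varepsilon)(\iota+\varepsilon)\big\}.\tag{4}$$

*In particular,*

$$\|\widehat f-f^\dagger\|\le\Big(a^2+\sum_{k=1}^K(b_k^2+c_k^2)\Big)^{1/2}+C\varepsilon .$$

*The constant does not depend on $K$, and the algorithm does not use $a$, $b_k$, $c_k$ or $\iota$.*

The proof is in Appendix D.

The labeled dataset pays nothing for the teachers, since $\mathcal H_k$ enters (2) only through $n_k$. Moreover, $\mathfrak D^2$ can be much smaller than the error of fitting a teacher. For example, let all $n_k=n$, let $a=\rho=\eta=0$, and let the teacher classes be Hölder balls of smoothness $s\ne d/2$ on $[0,1]^d$. At fixed confidence, the excess error is

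$$O\big(\mathfrak r_n(\mathcal F)^2+K\,n^{-\min\{1,\,2s/d\}}\big).$$

For $K=1$, the teacher contributes $n^{-\min\{1/2,\,s/d\}}$ to (1), and $n^{-2s/(2s+d)}$ to bounds that use its regression error.

The second term of the minimum in (4) expresses double robustness. If $\iota=0$, the bound tends to $a^2$ as $\varepsilon\to0$, however poorly the teachers describe $Y$. This happens when $K=1$, $X=T(U_1)$ for an unknown degradation $T$, and $\mathcal H_1$ contains $f\circ T$ for every $f\in\mathcal F$.

### 5.2 A Bound in Terms of Rademacher Complexities

Theorem 1 uses worst-case covering numbers and charges the student at the smallest sample size. For one mediator, a two-step variant avoids both. Let $\mathfrak R_N(\mathcal A)=\mathbb E\sup_{h\in\mathcal A}N^{-1}\sum_{i\le N}\sigma_ih(Z_i)$, with independent fair signs $\sigma_i$ and points $Z_i$ drawn from the relevant marginal of $P$.

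**Theorem 2.** *Let $K=1$ and $\eta=0$. Let $\zeta_N(\mathcal A)^2$ denote either $\mathfrak R_N(\mathcal A)+\sqrt{\log(2/\delta)/N}$ or $\mathfrak r_N(\mathcal A)^2+\log(2/\delta)/N$. For each choice there is an estimator such that, with probability at least $1-\delta$,*

$$\|\widehat f-f^\dagger\|\le(a^2+b_1^2+c_1^2)^{1/2}+C\big(\zeta_{n_1}(\mathcal F)+\zeta_{n_2}(\mathcal H_1)\big).$$

The proof is in Appendix E. With $a=b_1=c_1=0$, the first choice gives (1) for all sample sizes, without the term $\mathfrak R_{n_1}(\mathcal H)$.

### 5.3 Discussion on Optimality

The *minimax error* of a family of instances is $\inf_{\widehat f}\sup\mathbb E\|\widehat f-f^\dagger\|^2$, where the infimum is over all estimators.

**Theorem 3.** *Fix any $K$ and any sample sizes. In (i)–(iii), $\eta=0$.*

*(i) Let $a,b_k,c_k\ge0$ have squares summing to at most $1$. There are classes of at most two functions each, and a family with these error terms, whose minimax error is at least $a^2+\sum_k(b_k^2+c_k^2)$.*

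*(ii) Let $t_0,\dots,t_K\ge n^{-1/2}$ and $\sum_kt_k^2\le1/4$. There are classes with $\mathfrak r_n(\mathcal F)\le7t_0$ and $\mathfrak D_{n_k}(\mathcal H_k)\le7t_k$, and a family with $a=\rho=0$, whose minimax error is at least $\frac34\sum_kt_k^2$.*

*(iii) Let $0\le\iota\le\rho\le1$. There are classes of at most two functions each, and a family with these values and $a=\rho-\iota$, whose minimax error is at least $a^2+\rho\iota$.*

*(iv) Let $\eta\le1$. There are classes of two functions each, and a family with $a=\rho=0$, whose minimax error is at least $\eta^2/2$.*

The proof is in Appendix F. Part (i) shows that the leading term of Theorem 1 is exact. Part (ii) shows that the complexities of all the teachers must be paid. These are worst-case statements over classes with the given parameters.

Yamane et al. (2021, Section 5.5) proved a lower bound of $c_1^2/2$ and asked whether the factor $1/2$ can be removed. Part (i) removes it. The same holds for their own pair of laws, which generate identically distributed data and have regression functions $\pm g$ with $\|g\|=c_1$. Indeed, $\|\widehat f-g\|^2+\|\widehat f+g\|^2\ge2c_1^2$.

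## 6 Conclusion

We gave an excess error bound for mediated uncoupled learning that allows wrong models, conditional dependence, mismatched datasets and any number of mediators. Its leading term is exact, and its constants do not grow along the chain. The result is statistical: Algorithm 1 enumerates covers and solves a fixed-point problem, and we do not claim that it is efficient. Efficient implementation and adaptation to an unknown $\eta$ remain open.

## Appendix

### A. Proof of Lemma 1

The bounds on $v_t$ and $\phi$ follow from $\sum_jB_j\le10$. At scale $j$, the gains $e_t\varphi(u_t)$ are at most $B_j|e_t|$ in absolute value. By Hoeffding's lemma, exponential weights with rate $\gamma$ has regret at most $l_j/\gamma+\frac\gamma2B_j^2\sum_te_t^2$. At our rate this equals

$$B_j\sqrt{l_j}\Big(\frac{\tau_k}{2\nu}+\frac{\nu}{\tau_k}\sum_te_t^2\Big).$$

Summing over $j$ gives $\tau_k^2/(2\nu)+\nu\sum_te_t^2$. Finally, $l_j\le2L_{n_k}(\mathcal H_k,2^{-j})$, so $\tau_k\le13\sqrt{n_k}\,\mathfrak D_{n_k}(\mathcal H_k)$. ∎

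### B. Accuracy of the Finite Approximations

Write $\|\cdot\|'$ for the norm of $L^2(P_k')$. For a function $\xi$ of $(u_{k-1},u_k)$ with $|\xi|\le B$,

$$\big|\|\xi\|'-\|\xi\|\big|\le B\eta_k,\qquad \Big|\int\xi\,d(P_k'-P_k)\Big|\le\eta_k(\|\xi\|+\|\xi\|')\le2\eta_k\|\xi\|+B\eta_k^2.\tag{5}$$

These follow from the triangle and Cauchy–Schwarz inequalities applied to the square roots of the densities.

The next lemma is the standard double-sample argument for approximate interpolation (Anthony and Bartlett, 2000).

**Lemma 2.** *Fix $h\in\mathcal A$, $\gamma>0$ and $x\ge0$, and draw $m$ i.i.d. points. With probability at least $1-e^{-x}$, every $h'\in\mathcal A$ within $\gamma$ of $h$ on these points satisfies*

$$\Pr(|h'-h|>3\gamma)\le\pi:=8\big(L_{2m}(\mathcal A,\gamma)+x\big)/m .$$

*Proof.* Suppose that some $h'$ violates this, and draw $m$ more points. Since $m\pi\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, we have $|h'-h|>3\gamma$ on at least $m\pi/2$ new points. Then some $h''$ in a $\gamma$-cover for the pooled points satisfies $|h''-h|\le2\gamma$ on all old points and $|h''-h|>2\gamma$ on at least $m\pi/2$ new points.

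Independently for each $i$, swap the $i$-th old and new points with probability $1/2$. For a given $h''$, this pattern then has probability at most $2^{-m\pi/2}$. The failure probability is therefore at most $2N_{2m}(\mathcal A,\gamma)2^{-m\pi/2}\le e^{-x}$. ∎

**Lemma 3.** *Fix $f\in\mathcal F$, $h_k\in\mathcal H_k$ and $x\ge0$. There are $\phi_k\in\Phi_k$, determined by $h_k$ and pilot block $k$, such that each of the following holds with probability at least $1-e^{-x}$:*

$$\min_{f_0\in\mathcal F_0}\|f_0-f\|^2\le C\Big(\mathfrak r_n(\mathcal F)^2+\eta^2+\frac xm\Big),\qquad \sum_k\|\phi_k-h_k\|^2\le C\Big(\varepsilon^2+\frac xm\Big).$$

*Proof.* By Lemma 2, the nearest member of $\mathcal F_0$ on the pilot block has squared $L^2(P_1')$-distance at most $9\gamma^2+4\pi$ from $f$, where $\gamma=2^{-J}$. With (5), this proves the first claim.

For the second, let $h_{k,j}\in\mathcal C_{k,j}$ be nearest to $h_k$ on the pilot block, and put

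$$\phi_k=h_{k,0}+\sum_{j=1}^{J_k}\operatorname{clip}_{B_j}(h_{k,j}-h_{k,j-1}).$$

Call level $j$ *bad at $u$* if $|h_{k,j}(u)-h_k(u)|>3\cdot2^{-j}$. Level $0$ is never bad, and clipping is inactive before the first bad level. If no level is bad at $u$, then $|\phi_k(u)-h_k(u)|\le3\cdot2^{-J_k}$. If $j$ is the first bad level, then

$$|\phi_k(u)-h_k(u)|\le6\cdot2^{-j}+\sum_{i\ge j}B_i\le24\cdot2^{-j}.$$

Apply Lemma 2 at each level $j\ge1$ with $y+j$ in place of $x$. For every $y\ge0$, with probability at least $1-e^{-y}$,

$$(\|\phi_k-h_k\|')^2\le9\cdot4^{-J_k}+\frac C{m_k}\sum_{j=1}^{J_k}4^{-j}\big(L_{n_k}(\mathcal H_k,2^{-j})+y+j\big)\le C\Big(\mathfrak D_{n_k}(\mathcal H_k)^2+\frac y{m_k}\Big).$$

Hence the last bound always holds with $y$ replaced by a variable $E_k\ge0$, where the $E_k$ are independent and $\Pr(E_k>y)\le e^{-y}$. For $0\le\lambda\le1/2$ we have $\mathbb Ee^{\lambda E_k}\le e^{2\lambda}$. Take $\lambda=m/(2m_k)$ for the $k$-th variable. Markov's inequality gives

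$$\sum_k\frac{E_k}{m_k}\le2\sum_k\frac1{m_k}+\frac{2x}m$$

with probability at least $1-e^{-x}$. Conclude with $1/m_k\le7\mathfrak D_{n_k}(\mathcal H_k)^2$ and (5). ∎

### C. The Aggregation Step

We first show that (3) has a solution, using the map of Nash (1951). Let $\Psi_f(p)$ be the left side of (3) minus the right side. It is continuous in $p$, and $\sum_fp_f\Psi_f(p)=0$. By Brouwer's theorem, the map

$$p_f\mapsto\frac{p_f+\Psi_f(p)_+}{1+\sum_{f'}\Psi_{f'}(p)_+}$$

has a fixed point. There, $\Psi_f(p)_+=p_f\sum_{f'}\Psi_{f'}(p)_+$. If this sum were positive, $\Psi_f(p)$ would be positive on the support of $p$, which is impossible. So the fixed point solves (3).

Call a linear or quadratic form $R$ on $\mathbb R^{\mathcal F_0}$ *small* if $|R(g)|\le\beta(\|f_g\|_*+\beta)$ for all $g\in\mathcal G$.

**Lemma 4.** *Let $Q$ be a nonnegative quadratic form and $\bar\rho\ge0$. Suppose that*

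*(a) $\alpha\mapsto\langle f,f_\alpha\rangle_*-\langle f,f_\alpha\rangle$ is small for every $f\in\mathcal F_0$;*

*(b) $\alpha\mapsto Q(\alpha)-\|f_\alpha\|^2$ is small;*

*(c) $\widehat\Lambda(\alpha)-\langle f_\alpha,Y\rangle=\Lambda_1(\alpha)+\Lambda_2(\alpha)$ for linear forms such that $|\Lambda_1|\le\bar\rho\sqrt Q$ and $\Lambda_2$ is small.*

*Then every solution of (3) satisfies*

$$\|f_p-f^\dagger\|^2-\min_{f\in\mathcal F_0}\|f-f^\dagger\|^2\le\min\Big\{(\bar\rho+21\beta)^2,\ 2\max_{g\in\mathcal G}|\Lambda_1(g)|+411\beta^2\Big\}.$$

*Proof.* Denote the left side by $\mathcal E$, and let $f_0$ attain the minimum in it. Put

$$\alpha=p-\mathbf 1_{f_0},\quad d=\|f_\alpha\|,\quad d_*=\|f_\alpha\|_*,\quad s=\sum_fp_f\|f-f_p\|_*,\quad T=\beta(d_*+s+\beta).$$

The triangle inequality gives $\sum_fp_f\|f-f_0\|_*\le d_*+s$ and $\sum_{f,f'}p_fp_{f'}\|f-f'\|_*\le2s$. A small linear form therefore satisfies $|R(\alpha)|\le T$. A small quadratic form satisfies $|R(\alpha)|\le2T$, because

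$$R(\alpha)=\sum_fp_fR(\mathbf 1_f-\mathbf 1_{f_0})-\frac12\sum_{f,f'}p_fp_{f'}R(\mathbf 1_f-\mathbf 1_{f'}).$$

By (a), half the difference between the empirical and population squared norms is a small quadratic form. With (b), this gives

$$d_*^2\le d^2+4T,\qquad Q(\alpha)\le d^2+2T.$$

Using (a), (c), and (3) with $f=f_0$, we obtain

$$\begin{aligned}\mathcal E&=2\langle f_p,f_\alpha\rangle-2\langle f_\alpha,Y\rangle-d^2\\&\le12\beta(d_*-s)+4T+2|\Lambda_1(\alpha)|-d^2\\&=6\beta(3d_*-s+\beta)+2|\Lambda_1(\alpha)|-2T-d^2.\end{aligned}$$

If $s\ge3d_*$, the first term is at most $6\beta^2$. Otherwise $d_*^2\le d^2+16\beta d_*+4\beta^2$, so $d_*\le d+18\beta$. In both cases,

$$\mathcal E\le2|\Lambda_1(\alpha)|-2T-d^2+18\beta d+330\beta^2.$$

The second bound follows, since $\alpha$ is in the convex hull of $\mathcal G$ and $18\beta d-d^2\le81\beta^2$.

For the first bound, take $t\in(0,1)$ and use $2|\Lambda_1(\alpha)|\le\bar\rho^2/t+t(d^2+2T)$. Maximizing over $d$ gives

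$$\mathcal E\le\frac{\bar\rho^2}t+\frac{81\beta^2}{1-t}+330\beta^2.$$

The infimum over $t$ is $(\bar\rho+9\beta)^2+330\beta^2\le(\bar\rho+21\beta)^2$. ∎

### D. Proof of Theorem 1

The functions $w_{k,t}$ and $e_{k,t}(u',u)=W_{k-1}(u')-w_{k,t}(u)$ are determined before pair $(k,t)$ is read. They satisfy $|w_{k,t}^g|\le2$ and $|e_{k,t}^g|\le4$. For an array $\xi=(\xi_{k,t})$ of functions of $(u',u)$, define

$$\mathbb S[\xi]=\sum_{k=1}^K\frac1{m_k}\sum_{t=1}^{m_k}\int\xi_{k,t}\,dP_k .$$

Define $\mathbb S'$ with $P'_k$ in place of $P_k$, and $\widehat{\mathbb S}$ with evaluation at pair $(k,t)$ in place of the integral. Put $V(\alpha)=\mathbb S[(e^\alpha)^2]$, and define $V'$ and $\widehat V$ likewise. A sequence $\phi=(\phi_k)$ is treated as an array that does not depend on $t$. Throughout, $g\in\mathcal G$ and $\nu\in\{\nu_g,1/100\}$.

**Choosing comparators.** By Lemma 3, with probability at least $1-\delta/2$,

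$$\min_{f\in\mathcal F_0}\|f-f^\dagger\|\le a+C\varepsilon.\tag{6}$$

Condition on pilot block $0$ and put $x=\log(44M^3/\delta)$, so that $x/m\le C\varepsilon^2$. For each $Z\in\{Y\}\cup\mathcal F_0$, choose teachers that attain $\Gamma(Z)$ within $\varepsilon$. Let $\phi^Z$ be their approximation from Lemma 3. Except with probability $(M+1)e^{-x}$, all these $Z$ satisfy

$$\Big(\sum_k\|\mathbb E[Z\mid U_{k-1},U_k]-\phi_k^Z\|^2\Big)^{1/2}\le\Gamma(Z)+C\varepsilon.\tag{7}$$

**Orthogonality on the sample.** First-order optimality of $w=w_{k,t}(u)$ gives

$$\sum_iq_i\,\nu\,\psi_i(u,w)(z^g-w^g)\le0\quad\text{for all }z\in[-1,1]^{\mathcal F_0}.$$

Taking $z=W_{k-1}(u')$ shows that $\sum_iq_i$ never increases. Each update multiplies $q_i$ by $1+y$ with $|y|\le1/5$. The weights thus stay positive, and each final weight is at most $6M^2$. From $\log(1+y)\ge y-y^2$, $|\psi_i|\le10$ and $m\le m_k$, we get

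$$\widehat{\mathbb S}[\psi_ie^g]\le\frac\nu2\widehat V(g)+\frac{200\log(6M^2)}{m\nu}.$$

For $\sigma=0$, add the inequality of Lemma 1, divided by $m_k$ and summed over $k$. Since $-g\in\mathcal G$ and $\nu_{-g}=\nu_g$, every $\phi\in\prod_k\Phi_k$ satisfies

$$|\widehat{\mathbb S}[w^ge^g]|,\ |\widehat{\mathbb S}[\phi e^g]|\le\frac32\nu\widehat V(g)+\frac{C\varepsilon^2}\nu.\tag{8}$$

**Orthogonality in the population.** Condition on all pilot blocks and on main block $0$. Let $\xi$ be one of the $M+3$ arrays $(e^g)^2$, $w^ge^g$ and $\phi^Ze^g$. Each is predictable and satisfies $|\xi|\le10|e^g|\le40$.

Let $y_{k,t}$ be $\frac{m\nu}{200m_k}\xi_{k,t}$ evaluated at pair $(k,t)$, and let $\mathbb E_{k,t}$ denote expectation given the earlier pairs. Since $e^y\le1+y+y^2$ for $|y|\le1$, the variable

$$\exp\sum_{k,t}\big(\pm(y_{k,t}-\mathbb E_{k,t}y_{k,t})-\mathbb E_{k,t}y_{k,t}^2\big)$$

has expectation at most $1$ for either sign. Except with probability $2e^{-x}$, therefore,

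$$|\widehat{\mathbb S}[\xi]-\mathbb S'[\xi]|\le\frac\nu2V'(g)+\frac{200x}{m\nu}.$$

By (5) and the Cauchy–Schwarz inequality, $V'(g)\le2V(g)+32\eta^2$ and

$$|\mathbb S'[\xi]-\mathbb S[\xi]|\le20\eta\sqrt{V(g)}+40\eta^2\le\nu V(g)+140\eta^2/\nu .$$

Hence $|\widehat{\mathbb S}[\xi]-\mathbb S[\xi]|\le2\nu V(g)+C\varepsilon^2/\nu$. This holds for all $g$, $\nu$ and $\xi$ except with probability $16M^3e^{-x}$. In particular, $\widehat V(g)\le2V(g)+C\varepsilon^2/\nu$. Substituting in (8) gives

$$|\mathbb S[w^ge^g]|,\ |\mathbb S[\phi^Ze^g]|\le5\nu V(g)+\frac{C\varepsilon^2}\nu.\tag{9}$$

**Telescoping.** Put $\Sigma(\alpha)=\sum_km_k^{-1}\sum_t\|w_{k,t}^\alpha-W_k^\alpha\|^2$. Expand $\|W_{k-1}^\alpha\|^2=\|w^\alpha_{k,t}+e^\alpha_{k,t}\|^2$, average over $t$ and sum over $k$. This gives

$$\|f_\alpha\|^2=Q(\alpha)+2\,\mathbb S[w^\alpha e^\alpha],\qquad Q(\alpha):=V(\alpha)+\Sigma(\alpha)+\|W_K^\alpha\|^2.\tag{10}$$

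The increment $W^\alpha_{k-1}-W^\alpha_k$ is a function of $(U_{k-1},U_k)$ and is the average of the $e_{k,t}^\alpha$. Thus

$$R_Z(\alpha):=\langle f_\alpha-W_K^\alpha,Z\rangle-\mathbb S[\phi^Ze^\alpha]=\sum_k\big\langle W_{k-1}^\alpha-W_k^\alpha,\ \mathbb E[Z\mid U_{k-1},U_k]-\phi_k^Z\big\rangle .$$

Jensen's inequality gives $\sum_k\|W^\alpha_{k-1}-W^\alpha_k\|^2\le V(\alpha)$. By (7), for every $\alpha$,

$$|R_Z(\alpha)|\le(\Gamma(Z)+C\varepsilon)\sqrt{V(\alpha)}.\tag{11}$$

**The remaining averages.** Let $|\xi|\le2$ be fixed independently of a block of size at least $m$. By Bernstein's inequality and (5), except with probability $2e^{-x}$, its block average differs from its $P$-mean by at most $C\varepsilon(\|\xi\|+\varepsilon)$. Apply this to $ff_g$ on main block $0$ and to $W_K^gY$ on main block $K+1$. Except with probability $4M^3e^{-x}$, for all $f\in\mathcal F_0$ and $g\in\mathcal G$,

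$$\begin{aligned}|\langle f,f_g\rangle_*-\langle f,f_g\rangle|&\le C\varepsilon(\|f_g\|+\varepsilon),\\ |\widehat\Lambda(g)-\langle W_K^g,Y\rangle|&\le C\varepsilon(\|W_K^g\|+\varepsilon).\end{aligned}\tag{12}$$

The first line implies $\|f_g\|^2\le\|f_g\|_*^2+C\varepsilon(\|f_g\|+\varepsilon)$, and so $\|f_g\|\le Cr_g$. The total failure probability is at most $\delta/2+22M^3e^{-x}=\delta$.

**The first bound.** Take $\nu=1/100$ in (9). Since $V\le Q$, (10) gives $Q(g)\le\|f_g\|^2+Q(g)/10+C\varepsilon^2$. Hence $V(g)$ and $\|W_K^g\|^2$ are at most $Cr_g^2$.

Now take $\nu=\nu_g$. The right sides of (9) and (12) are then at most $C\varepsilon r_g$. By (10), so is $|Q(g)-\|f_g\|^2|$. None of these constants depends on $C_0$. For $C_0$ large enough, Lemma 4 therefore applies with

$$\Lambda_1=-R_Y,\qquad \Lambda_2(\alpha)=\widehat\Lambda(\alpha)-\langle W_K^\alpha,Y\rangle-\mathbb S[\phi^Ye^\alpha],\qquad \bar\rho=\rho+C\varepsilon .$$

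With (6), this proves the first bound in (4).

**The second bound.** Let $g=\mathbf 1_f-\mathbf 1_{f'}$. From (10) and $\|f_g\|^2-\|W_K^g\|^2\le2\langle f_g-W_K^g,f_g\rangle$,

$$V(g)\le2\langle f_g-W_K^g,f-f'\rangle+2|\mathbb S[w^ge^g]|.$$

Apply (11) with $Z=f$ and $Z=f'$, and (9) with $\nu=1/100$. This yields

$$V(g)\le4(\iota+C\varepsilon)\sqrt{V(g)}+\tfrac3{10}V(g)+C\varepsilon^2,$$

so $\sqrt{V(g)}\le C(\iota+\varepsilon)$. By (11), $|\Lambda_1(g)|\le C(\rho+\varepsilon)(\iota+\varepsilon)$. The second bound of Lemma 4 completes the proof. ∎

### E. Proof of Theorem 2

We describe one regression step and use it twice. Suppose we have $N$ samples of $(X,\widetilde Y)$ with $|\widetilde Y|\le1$. Take pilot and main blocks of size $m=\lfloor N/4\rfloor$, and write $\zeta=\zeta_N(\mathcal F)$. We may assume $\log(2/\delta)\le N$, since the claim is otherwise trivial.

**The finite class.** We construct $\mathcal F_0\subseteq\mathcal F$ of size $M$ from the pilot block so that, with probability at least $1-\delta/4$,

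$$\min_{f\in\mathcal F_0}\|f-f^\dagger\|\le a+C\zeta,\qquad \log M\le Cm\zeta^2.\tag{13}$$

For the second choice of $\zeta$, this follows from Section 4.1 and Lemma 3.

For the first choice, we use Sudakov minoration for Bernoulli processes (Talagrand, 2021, Section 6.4). There is a universal $C_1$ such that, if $z_1,\dots,z_M\in[-1,1]^m$ have pairwise Euclidean distances at least $\Delta$, then

$$\mathbb E\max_l\sum_i\sigma_iz_{l,i}\ge C_1^{-1}\min\{\Delta\sqrt{\log M},\ \Delta^2\}.$$

Let $\widehat{\mathfrak R}$ be the empirical Rademacher complexity of $\mathcal F$ on the pilot block, and put $\Delta^2=2C_1m\widehat{\mathfrak R}+1$. Let $\mathcal F_0$ be a maximal $\Delta$-separated subset on that block. The minoration gives $\log M\le C_1m\widehat{\mathfrak R}/2$. By maximality, every $f\in\mathcal F$ has empirical mean squared distance at most $\Delta^2/m$ from $\mathcal F_0$.

Fix $f$ with $\|f-f^\dagger\|\le a+\zeta$. Apply symmetrization, contraction and the bounded differences inequality. With probability at least $1-\delta/4$, both $\widehat{\mathfrak R}$ and the largest excess of $\|f'-f\|^2$ over its pilot average, for $f'\in\mathcal F$, are at most $C(\mathfrak R_m(\mathcal F)+\sqrt{\log(2/\delta)/m})$. Since $j\mathfrak R_j$ is nondecreasing in $j$, we have $\mathfrak R_m\le7\mathfrak R_N$. This proves (13).

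**The regression step.** On the main block, form $\langle\cdot,\cdot\rangle_*$ and let $\widehat\Lambda(\alpha)$ be the average of $f_\alpha\widetilde Y$. Solve (3) with $\beta=C_0\sqrt{\log(2M/\delta)/m}$. By Bernstein's inequality, as in (12), with probability at least $1-\delta/4$ Lemma 4 applies with

$$Q(\alpha)=\|f_\alpha\|^2,\qquad\Lambda_1(\alpha)=\langle f_\alpha,\widetilde Y-Y\rangle,\qquad\bar\rho=\|\mathbb E[\widetilde Y-Y\mid X]\|.$$

The resulting root excess error is at most $(a^2+\bar\rho^2)^{1/2}+C\zeta$.

**Two applications.** First run this step on $S_2$, with $(U_1,\mathcal H_1)$ in place of $(X,\mathcal F)$ and $\widetilde Y=Y$. It returns $\widehat h$ with $\|\widehat h-\mathbb E[Y\mid U_1]\|\le b_1+C\zeta_{n_2}(\mathcal H_1)$. Then, conditionally on $S_2$, run it on $S_1$ with $\widetilde Y=\widehat h(U_1)$. Here

$$\bar\rho^2\le\|\widehat h-\mathbb E[Y\mid X,U_1]\|^2=\|\widehat h-\mathbb E[Y\mid U_1]\|^2+c_1^2,$$

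and the theorem follows. ∎

### F. Proof of Theorem 3

We hide information behind indices that never repeat in the sample, a device also used by Mou et al. (2020). The unknown parameters are a sign $\theta$ and a key $\kappa\in\{\pm1\}^N$. Our families include all $N$, and we extend each key to $\mathbb N$ by ones.

A record $(U_0,\dots,U_K,Y)$ is built from *components*. Each component draws a fair sign $\xi$ and has output $\theta\xi$. There are two kinds.

- A *mask at $k$*, for $0\le k\le K$, also draws $I$ uniformly from $\{1,\dots,N\}$. The variable $U_j$ displays $\xi$ if $j<k$, displays $(I,\kappa_I\xi)$ if $j=k$, and displays $\theta\xi$ if $k<j\le K$.
- In an *erasure at $k$*, for $1\le k\le K$, the variable $U_j$ displays $\xi$ if $j<k$ and nothing if $k\le j\le K$.

In (i)–(iii), $Y$ will be an odd function of the outputs. Given the parameters, $X$ determines the outputs, so $f^\dagger(X)=Y$. We claim that the minimax error is at least $\mathbb EY^2$.

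Draw $(\theta,\kappa)$ uniformly. Generate each training pair and one test point from its own record. Let $\Omega$ be the event that all indices $I$ are distinct; its probability tends to one as $N\to\infty$. On $\Omega$, consider the following map. Negate $\theta$. In every record behind $S_j$ and every component at a position $k<j$, negate $\xi$ and, for a mask, also negate $\kappa_I$.

This is a measure-preserving involution of $\Omega$. It leaves $S_j$ unchanged: components at $k\ge j$ display nothing involving $\theta$ there, and those at $k<j$ contribute only $(I,\kappa_I\xi)$ or $\theta\xi$. It also preserves the test input and negates the test label. We may assume $|\widehat f|\le1$. Then $\mathbb E[\widehat f(X)Y\mathbf 1_\Omega]=0$, so

$$\mathbb E(\widehat f(X)-Y)^2\ge\mathbb E[Y^2\mathbf 1_\Omega]\to\mathbb EY^2,$$

which proves the claim.

**(i)** Each record contains at most one component. It is a mask at $0$ with probability $a^2$, a mask at $k$ with probability $b_k^2$, and an erasure at $k$ with probability $c_k^2$. All of $U_0,\dots,U_K$ show which was chosen. Let $Y$ be its output, or $0$ if there is none.

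The class at position $j$ has one function for each sign $\vartheta$. It returns $\vartheta\xi$ when $\xi$ is displayed, the displayed value when $\theta\xi$ is displayed, and $0$ otherwise. For $\vartheta=\theta$, it equals $\mathbb E[Y\mid U_j]$ except under the mask at $j$, where both functions err by one. The conditional means $\mathbb E[Y\mid U_{j-1},U_j]$ and $\mathbb E[Y\mid U_j]$ differ only under the erasure at $j$, and there by one. The error terms are thus as prescribed, and $\mathbb EY^2$ is the sum of their squares.

**(ii)** Each record contains independent masks at all positions $0,\dots,K$. Put $Z=\sum_kt_k\theta\xi_k$ and $Y=\operatorname{clip}_1(Z)$. For each $j$, $Y$ is a function of $U_j$ that depends on $(\theta,\kappa)$. Let the class at position $j$ consist of all these functions. Then $a=\rho=0$.

Two such functions with the same $\theta$ differ by at most $2t_j$ everywhere. The covering numbers are therefore at most $2$ at all scales of at least $2t_j$. Choosing $J$ with $2t_j\le2^{-J}<4t_j$ gives the stated complexities. Put $v=\sum_kt_k^2$. Since $\operatorname{clip}_1(z)^2\ge z^2-z^4/4$ and $\mathbb EZ^4\le3v^2$, we have $\mathbb EY^2\ge v-\frac34v^2\ge\frac34v$.

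**(iii)** We may assume $\rho>0$. Use the laws of (i) with only an erasure at $1$, of probability $\rho^2$. Take $\mathcal H_k=\{0\}$ and $\mathcal F=\{\pm(\iota/\rho)f^\dagger\}$, which does not depend on $\theta$. The parameters are as stated, and $\mathbb EY^2=\rho^2\ge(\rho-\iota)^2+\rho\iota$.

**(iv)** Let $U_0=\dots=U_K$ be a fair sign with probability $\eta^2/2$ and zero otherwise. Let $Y=\theta X$, and let every class be $\{u\mapsto\pm u\}$. Take $P_k'=P_k$ for $k\le K$, and let $P'_{K+1}$ be the law of $(U_K,0)$. Then $\eta_{K+1}=\eta$, and the data do not depend on $\theta$. Averaging over $\theta=\pm1$ bounds the minimax error below by $\mathbb EY^2=\eta^2/2$. ∎
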